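# From Non-Membership Certificates to the Query Complexity of Horn Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin, Frazier and Pitt showed that a Horn formula with $m$ clauses over $n$ variables can be learned with $O(m^2n)$ membership and equivalence queries. The best earlier lower bound known to us is $\Omega(mn)$. We close this gap up to polylogarithmic factors: with Horn hypotheses of polynomial size, the query complexity is $\tilde\Theta(mn+m^2\min\{m,n\})$. The classical algorithm is therefore nearly optimal when $m\ge n$, and it can be improved when $m$ is much smaller than $n$. The lower bound is unconditional. Its construction also gives a function with no short certificate of non-membership in the class of small Horn formulas.

## 1 Introduction

Suppose that objects arrive one at a time and must be sorted into $m$ unknown groups, and that the only available test says whether two objects belong together. Each object may then cost $m$ tests. The algorithm of Angluin, Frazier and Pitt [3] for Horn formulas works in this way. The objects are negative examples, the groups are the clauses they violate, and two examples are compared by asking for the label of their intersection. There are $O(mn)$ examples to sort, which gives $O(m^2n)$ queries. Yet the target has a description of only $O(mn)$ bits. We ask whether the comparisons can be avoided.

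**Motivation.** Horn formulas are one of the basic classes that can be learned exactly in polynomial time. The algorithm of [3] is also the model for algorithms that learn from entailment [7] and from closure queries [5]. When the queries are answered by a human expert, their number is the main cost.

**Related Work.** Hegedűs [9] and Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [10] characterized polynomial query complexity by the size of certificates that a function lies outside a class. Goschin [8] placed these certificates in the decision tree model. He regards the class itself as a Boolean function whose input is a truth table, bounds its certificate complexity from below through sensitive blocks, and relates it to query learning. Our certificate bound in Section 3 can be phrased in these terms.

The closest results on Horn formulas are due to Arias, Feigelson, Khardon and Servedio [6]. They construct certificates of size $O(m^2)$ against $m$ clauses for every function that has no Horn formula with $m(n+1)$ clauses. Their lower bounds are quadratic in $m$ for $m<n$ and of order $mn$ beyond that. The VC dimension also gives $\Omega(mn)$ queries [11]. We know of no earlier lower bound of larger order.

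Our construction uses expander codes [13] and the method of increasing distance by grouping coordinates and taking parities [1, 12]. Lemma 7 is an encoding argument of the kind used for generic discrete logarithms [14].

**Contributions.** In Section 3 we show that certificates may need $\Omega(m^2/\log^2m)$ instances, even when $m$ is much larger than $n$. In Section 4 we make a learner pay this price almost $\min\{m,n\}$ times, while the same hidden clauses are reused. In Section 4.2 we give a matching algorithm. The table lists the bounds for hypotheses of polynomial size.

| Range | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| $m\le\sqrt n$ | $\Omega(mn)$ | $O(m^2n)$ | $\Theta(mn)$ |
| $\sqrt n\le m\le n$ | $\Omega(mn)$ | $O(m^2n)$ | $\tilde\Theta(m^3)$ |
| $n\le m\le 2^{n^\gamma}$ | $\Omega(mn)$ | $O(m^2n)$ | $\tilde\Theta(m^2n)$ |

Here $\gamma>0$ is an absolute constant and $\tilde\Theta$ hides powers of $\log(mn)$.

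## 2 Setting and Notation

Logarithms are binary. An *instance* is a subset of the $n$ variables, namely those set to 1. A *Horn clause* $B\to h$ has a set of variables $B$ as its *body*. Its *head* $h$ is a variable or the symbol $\bot$, which belongs to no instance. An instance $x$ *violates* the clause if $B\subseteq x$ and $h\notin x$. An instance that violates no clause of a formula is a *model*, or is *positive*. The other instances are *negative*. We write $\mathcal F_m$ for the class of functions defined by at most $m$ Horn clauses.

**Fact 1.** *If $x$ and $x'$ are models of a Horn formula, so is $x\cap x'$. If $x$ and $x'$ violate the same clause, so does $x\cap x'$.*

**Learning with Queries.** The learner knows $m$ and $n$, and the target is an unknown member of $\mathcal F_m$. A *membership query* returns the label of an instance. An *equivalence query* proposes a Horn formula. The teacher either confirms that it defines the target or returns a counterexample of its own choice. Learning ends when a hypothesis is confirmed.

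**Definition 2.** For $H\ge m$, $Q(m,n,H)$ is the least worst-case total number of queries of a deterministic learner whose hypotheses have at most $H$ clauses. The learner's running time is unrestricted.

### 2.1 The Class as a Boolean Function

As in [8], we identify $\mathcal F_m$ with its indicator function on truth tables. For $g\notin\mathcal F_m$, the certificate complexity $C^0_{\mathcal F_m}(g)$ is the least size of a set of instances on which no member of $\mathcal F_m$ agrees with $g$. The following is the easy direction of the characterization in [9, 10].

**Fact 3.** *If $g\notin\mathcal F_H$, then $Q(m,n,H)\ge C^0_{\mathcal F_m}(g)$.*

*Proof.* Answer according to $g$. Every hypothesis has a counterexample, and every query reveals one value of $g$. After fewer than $C^0_{\mathcal F_m}(g)$ queries, some member of $\mathcal F_m$ is consistent with all the answers and nothing has been confirmed. ∎

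### 2.2 Two Easy Cases

**Clauses with head $\bot$.** Suppose all heads are $\bot$. A negative example can be reduced to a body by deleting one variable at a time, so $O(mn)$ queries suffice [2]. A hard target must make such deletions uninformative.

**Hypotheses of unlimited size.** Take the majority vote of the targets consistent with the answers so far. If its positive instances are closed under intersection, it is a Horn function and can be proposed. Otherwise, query two positive instances and their negative intersection. In both cases the majority is refuted or learning ends, so $O(\log|\mathcal F_m|)=O(mn)$ queries suffice. Some limit on $H$ is therefore necessary for a larger lower bound.

## 3 Certifying That There Is No Small Horn Formula

We first build a Horn formula whose models have a gap in their sizes. Its clauses perform erasure decoding, so an instance that contains much more than half of a codeword is a model only if it contains all of it.

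### 3.1 A Formula with a Gap

We use the existence of expander codes in the following form [13]. There are constants $d$, $K_0$ and $0<\delta<1$ such that, for every even $K\ge K_0$, there are $K/2$ subsets of $[K]$, called *checks*, with two properties. Each check has at most $d$ elements. Every nonempty set of at most $\delta K$ coordinates meets some check in exactly one coordinate.

**Lemma 4.** *There is an absolute constant $a$ such that, for all integers $D\ge1$ and $\ell\ge2$, there are a set of variables $U$, a subset $\Lambda\subseteq U$ and a Horn formula $\Gamma$ on $U$ with the following properties. Both $|U|$ and the number of clauses are at most $D\ell^a$. The models of $\Gamma$ are of three kinds:*

1. *the full set $U$;*
2. *at least $2^D$ **words**, each containing exactly half of $\Lambda$;*
3. ***small** models, each containing at most a fraction $(1+1/\ell)/4$ of $\Lambda$.*

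*The intersection of two distinct words is small.*

*Proof.* Take an even $K=O(D)$ with $K\ge\max\{2D,K_0\}$, and checks as above. At least $2^{K/2}\ge2^D$ vectors $z\in\mathbb F_2^K$ sum to zero on every check. Call them codewords.

Put $t=\lceil\ln(6\ell)/\delta\rceil$ and $J=K\ell$. Choose tuples $I_1,\dots,I_J\in[K]^t$ independently and uniformly. A fixed set of at most $(1-\delta)K$ coordinates contains all entries of a given tuple with probability at most $1/(6\ell)$. It contains $K$ or more of the tuples with probability at most
$$\binom JK(6\ell)^{-K}\le(e/6)^K<2^{-K}.$$
We can therefore fix the tuples so that every such set contains fewer than $J/\ell$ of them.

There are three types of variables:

- $[p,b]$ for $p\in[K]$ and $b\in\mathbb F_2$, standing for $z_p=b$;
- $[j,v,b]$ for $j\in[J]$, $v\in\mathbb F_2^t$ and $b\in\mathbb F_2$, standing for $\sum_u v_uz_{I_j(u)}=b$;
- one further variable $\omega$, standing for a contradiction.

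The variables of the second type form $\Lambda$. The clauses are as follows, where $e_u$ is a unit vector.

- **(i)** For each check $P$, each $p\in P$ and all bits $(b_q)_{q\in P\setminus\{p\}}$, the clause $\{[q,b_q]:q\in P\setminus\{p\}\}\to[p,\sum_qb_q]$.
- **(ii)** The clauses $[I_j(u),b]\to[j,e_u,b]$ and their converses.
- **(iii)** The clauses $\{[j,v,b],[j,v',b']\}\to[j,v+v',b+b']$, with $v=v'$ allowed.
- **(iv)** The clauses $\{[p,0],[p,1]\}\to\omega$ and $\{[j,v,0],[j,v,1]\}\to\omega$, and $\omega\to w$ for every variable $w$.

The numbers of variables and clauses are $O(K+J4^t)$, which is at most $D\ell^a$ for a suitable $a$.

Let $x\ne U$ be a model. By (iv), $x$ gives at most one value to each coordinate $p$ and to each pair $(j,v)$. Let $Y$ be the set of coordinates that receive a value.

Suppose $Y=[K]$. By (i), the values form a codeword $z$. By (ii) and (iii), $x$ consists of exactly the variables that stand for true statements about $z$. Conversely, every codeword gives such a model. These models are the words.

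Suppose $Y\ne[K]$. By (i), no check meets $[K]\setminus Y$ in exactly one coordinate, so $|Y|<(1-\delta)K$. For each $j$, the vectors $v$ that receive a value are closed under addition by (iii). If they form all of $\mathbb F_2^t$, then $Y$ contains $I_j$ by (ii). This happens for less than a fraction $1/\ell$ of the indices. For every other index, at most half of the vectors receive a value. The fraction of $\Lambda$ in $x$ is thus at most
$$\frac12\left(\frac1\ell+\frac12\Big(1-\frac1\ell\Big)\right)=\frac{1+1/\ell}4 .$$

Finally, all words have the same size. The intersection of two distinct words is a model of smaller size, so it is small. ∎

A **random body** $y$ is the set formed by $\ell$ independent uniform elements of $\Lambda$. With $\theta=2^{-\ell}$, Lemma 4 gives
$$\Pr[y\subseteq x]=\theta\ \text{ for a word }x,\qquad \Pr[y\subseteq x]\le3\theta^2\le\theta\ \text{ for a small model }x. \tag{1}$$

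For both lower bounds we put
$$D=\lfloor\log H\rfloor+2,\qquad N=\lceil D(\log m)^a\rceil .$$
For every $2\le\ell\le\log m$, the formula $\Gamma$ then has more than $2H$ words, and at most $N$ variables and $N$ clauses.

### 3.2 Certificates Are Quadratic

Let $g$ accept exactly the small models of $\Gamma$. Adding enough clauses $y\to\bot$ with random bodies to $\Gamma$ rejects the words, and it also rejects a few small models. The set of changed labels is a sensitive block of $\mathcal F_m$ at $g$. A certificate must meet every such block, and by (1) a positive instance excludes only a $3\theta^2$ fraction of the bodies.

**Theorem 5.** *Let $H\ge m\ge\max\{80,2N\}$ and $n\ge N$. There is a function $g\notin\mathcal F_H$ with $C^0_{\mathcal F_m}(g)=\Omega(m^2/\log^2m)$. Consequently $Q(m,n,H)=\Omega(m^2/\log^2m)$.*

*Proof.* Let $\ell$ be the largest integer with $10\ell2^\ell\le m$. Then $\ell\ge2$ and $1/\theta=\Omega(m/\log m)$. Take $g$ as above, ignoring the variables outside $U$.

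If a formula with at most $H$ clauses rejects every word, then two words violate the same clause. By Fact 1 the formula also rejects their intersection, which is small. Hence $g\notin\mathcal F_H$.

Let $Z$ be a set of at most $\theta^{-2}/48$ instances. Let $E$ be the event that a random body $y$ lies inside a small model belonging to $Z$. By (1), $\Pr[E]\le1/16$.

Call a word $w$ *blocked* if $\Pr[E\mid y\subseteq w]\ge1/2$. Let $b$ be the number of blocked words, and let $X$ count those that contain $y$. Distinct words have small intersections, so $\mathbb E X^2\le b\theta+3b^2\theta^2$. By Cauchy–Schwarz,
$$\frac{b\theta}2\le\mathbb E[X\mathbf 1_E]\le\frac14\sqrt{b\theta+3b^2\theta^2}.$$
It follows that $b\le1/\theta$.

Draw $4\ell/\theta$ independent bodies and discard those for which $E$ holds. A given unblocked word contains none of the remaining bodies with probability at most $(1-\theta/2)^{4\ell/\theta}\le e^{-2\ell}<\theta^2$. So for some outcome, every unblocked word in $Z$ contains a remaining body.

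Add to $\Gamma$ the clause $y\to\bot$ for each remaining body, the clause $w\to\bot$ for each blocked word, and the clause $U\to\bot$. The result agrees with $g$ on $Z$. It has at most $N+(4\ell+1)2^\ell+1\le m$ clauses, so $Z$ is not a certificate. The bound on $Q$ follows from Fact 3. ∎

## 4 From Certificates to Queries

For $H\ge m(n+1)$, the upper bound of [6] shows that Fact 3 cannot give more than $O(m^2)$. To go further we use many copies of $\Gamma$ and let every hidden clause have an independent part in each copy.

### 4.1 The Learner Pays for Every Copy

**Theorem 6.** *Let $H\ge m\ge2^{16}N^2$ and $n\ge N$. Then*
$$Q(m,n,H)=\Omega\!\left(\frac{m^2\min\{m,n\}}{N^5}\right).$$
*The bound also holds for randomized learners that succeed with probability at least $2/3$.*

We describe a random target and a teacher, bound the rate at which the teacher discloses the target, and then prove the theorem.

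**The target.** Let $\ell$ be the largest integer with $4N2^\ell\le m/2$. Put
$$M=4N2^\ell,\qquad T=\big\lfloor\min\{n,m/2\}/N\big\rfloor .$$
Then $2\le\ell\le\log m$, $M\theta=4N$, $\theta<16N/m$ and $T\ge1$.

Take copies $\Gamma_1,\dots,\Gamma_T$ of $\Gamma$ on disjoint sets $U_1,\dots,U_T$. For $i\in[M]$ and $j\in[T]$, draw independent random bodies $y_{ij}\subseteq U_j$. The target consists of the formulas $\Gamma_j$ and the clauses
$$y_{i1}\cup\dots\cup y_{iT}\to\bot\qquad(i\in[M]).$$
It has at most $TN+M\le m$ clauses.

Write $\operatorname{cov}(y)$ for the fraction of the words of a copy that contain $y$. Call the target **good** if the following hold.

- **(G1)** For every $j$, every word of $\Gamma_j$ contains some $y_{ij}$.
- **(G2)** For every $j$, every model of $\Gamma_j$ other than $U_j$ contains $y_{ij}$ for fewer than $24N$ indices $i$.
- **(G3)** $\sum_{i,j}\operatorname{cov}(y_{ij})^2\le96NT\theta$.

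Since $T\le m\le2^N$, the copies have at most $4^N$ models in total. By (1), a given word violates (G1) with probability at most $e^{-4N}$. A given model violates (G2) with probability at most $\binom M{24N}\theta^{24N}\le(e/6)^{24N}$. So (G1) or (G2) fails with probability less than $1/6$.

There are more than $1/\theta$ words. Drawing two of them independently and applying (1) gives $\mathbb E\operatorname{cov}(y)^2\le\theta^2+3\theta^2$. The sum in (G3) therefore has expectation at most $16NT\theta$, and (G3) fails with probability at most $1/6$. Hence the target is good with probability at least $2/3$.

**The teacher.** For an instance $x$, put $x_j=x\cap U_j$ and $\operatorname{supp}x=\{j:x_j\ne U_j\}$. Call $x$ a **probe** if every $x_j$ is a model of $\Gamma_j$, and either some $x_j$ is small or $|\operatorname{supp}x|\ge2$. By (G1), a good target rejects every instance that is not a probe.

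The teacher keeps a set $R\subseteq[M]\times[T]$ of *exposed* pairs, initially empty. To **test** a probe $x$, it finds all $i$ such that $y_{ij}\subseteq x_j$ for every $j\in\operatorname{supp}x$. For each such $i$, it exposes the pairs $(i,j)$ with $j\in\operatorname{supp}x$ and records their bodies. The probe is negative exactly when such an $i$ exists. After the test, its label is therefore determined by the recorded bodies.

A membership query on a probe is answered by a test. Every other membership query is answered "negative".

Call copy $j$ **open** if at least half of its words contain no exposed body $y_{ij}$. For $z\subseteq U_j$, let $z^{(j)}$ consist of $z$ and all variables outside $U_j$. On an equivalence query $\varphi$, the teacher repeats the following steps as long as some copy is open. All choices are made by a fixed rule.

1. Choose an open copy $j$.
2. If $\varphi$ accepts $w^{(j)}$ for some word $w$, return this instance as a negative counterexample.
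3. Otherwise, consider the words that contain no exposed body. There are more than $H$ of them, so there are two, $w$ and $w'$, for which $w^{(j)}$ and $w'^{(j)}$ violate the same clause of $\varphi$. Then $x=(w\cap w')^{(j)}$ is a probe that $\varphi$ rejects. Test $x$, and return it if it is positive.

If the probe in step 3 is negative, its test exposes a new pair, because $w$ contained no exposed body. Once no copy is open, the teacher answers truthfully in any way. For a good target, all of its answers are correct.

**The rate of exposure.** Fix a deterministic learner. Run it against this teacher on the random target, good or not, with a fixed limit on the number of queries. Stop the run early if no copy is open or if the exposed bodies alone violate (G2).

**Lemma 7.** *If the run is also stopped after $s$ tests, then $\mathbb E\,2^{|R|}\le e^{sW}$, where $W=120N\theta$.*

*Proof.* The *outcome* of a test is the set of newly exposed pairs together with their bodies. The earlier outcomes determine all answers so far, the next probe, and whether the run stops. The possible runs thus form a tree of depth at most $s$.

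Let $\mu$ be the distribution of a random body. Give an outcome the weight $\prod2\mu(y_{ij})$, the product being over its newly exposed pairs. A leaf can be reached only if the exposed bodies have their recorded values. Its probability is therefore at most $\prod_{(i,j)\in R}\mu(y_{ij})$. Hence $\mathbb E\,2^{|R|}$ is at most the sum, over the leaves, of the product of the weights along the path. It suffices to show that the weights of the outcomes at each node sum to at most $e^W$.

Let $x$ be the probe at a node. Put $S_i=\{j\in\operatorname{supp}x:(i,j)\notin R\}$. Call $i$ *live* if $S_i\ne\emptyset$ and $y_{ij}\subseteq x_j$ for every $j\in\operatorname{supp}x\setminus S_i$. An outcome consists of a set of live indices and, for each of them, bodies $y_{ij}\subseteq x_j$ for all $j\in S_i$. The weights sum to at most
$$\prod_{i\text{ live}}(1+\rho_i),\qquad\text{where }\ \rho_i=\prod_{j\in S_i}2\Pr[y\subseteq x_j].$$

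If $|S_i|\ge2$, then $\rho_i\le4\theta^2$ by (1). If $S_i=\{j\}$ and $x_j$ is small, then $\rho_i\le6\theta^2$.

In the remaining case $S_i=\{j\}$, $x_j$ is a word, and $\rho_i=2\theta$. Since $x$ is a probe, this case requires $|\operatorname{supp}x|\ge2$. Fix two elements of $\operatorname{supp}x$. Every such $i$ has, in at least one of these two copies, an exposed body contained in $x$. The exposed bodies satisfy (G2), so there are fewer than $48N$ such indices.

Altogether $\sum_i\rho_i\le6M\theta^2+96N\theta=W$. ∎

*Proof of Theorem 6.* Suppose a learner succeeds within $q$ queries with probability at least $2/3$. We can fix its coins so that, with probability at least $4/9>1/4$, the target is good and the learner succeeds within $q$ queries. Consider such a run.

No hypothesis is confirmed while a copy is open, so eventually no copy is open. At that point Cauchy–Schwarz and (G3) give
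$$\frac T2\le\sum_{(i,j)\in R}\operatorname{cov}(y_{ij})\le\sqrt{|R|\cdot96NT\theta}.$$
Thus $|R|\ge r$, where $r=\lceil T/(384N\theta)\rceil$.

Every test either exposes a new pair or is the last test made for its query. So $|R|$ reaches $r$ within the first $q+r$ tests, and Lemma 7 gives
$$2^r/4\le e^{(q+r)W}.$$

From $m\ge2^{16}N^2$ and $\theta<16N/m$ we get $r\ge8$ and $W\le1/4$. Hence $(q+r)W\ge(r-2)\ln2\ge r/2$, and so $qW\ge r/4$. Therefore
$$q\ge\frac r{4W}=\Omega\!\left(\frac T{N^2\theta^2}\right)=\Omega\!\left(\frac{Tm^2}{N^4}\right)=\Omega\!\left(\frac{m^2\min\{m,n\}}{N^5}\right).\qquad∎$$

### 4.2 Is the Factor $n$ Needed When There Are Few Clauses?

Every copy of $\Gamma$ uses clauses of its own, which is why Theorem 6 stops at $\min\{m,n\}$. We now show that this limit is real. At most $m$ variables are heads, and the other variables can be treated as in the first case of Section 2.2.

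**Theorem 8.** *Let $k=\min\{m,n\}$. Then $Q(m,n,mk)=O(mn+m^2k)$, and a polynomial-time learner attains this bound.*

*Proof.* Fix a target formula with at most $m$ clauses. Let $A^*$ be the set of variables that occur as its heads, so $|A^*|\le k$. The learner keeps three objects, all initially empty:

- a set $A\subseteq A^*$ of known heads;
- a cache of sets of variables;
- a list of negative instances $s_1,s_2,\dots$, each with a set $\Delta_i$ that is either $\{\bot\}$ or a subset of $A$.

The hypothesis consists of the clauses $s_i\to h$ with $h\in\Delta_i$. The list, step 3 below and invariant (II) come from [3]. What we add is the processing of counterexamples.

*Finding a head.* Suppose $z\subseteq z'$, $z$ is negative, $z'$ is positive, and $z'\setminus z$ is disjoint from $A$. Add the elements of $z'\setminus z$ one at a time. Within $n$ queries we find a variable whose addition turns a negative instance into a positive one. It is the head of a target clause, and we add it to $A$. This can happen at most $k$ times.

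*A positive counterexample $x$.* Choose $i$ such that $x$ violates a clause $s_i\to h$. If $\Delta_i\ne\{\bot\}$, replace $\Delta_i$ by $\Delta_i\cap x$. Otherwise, as long as $s_i\cup(x\cap A)$ is negative, find a head between this instance and $x$. Then put $\Delta_i=(x\cap A)\setminus s_i$.

*A negative counterexample $x$.* Deleting variables outside $A$ preserves satisfaction of the hypothesis. So $x$ remains a counterexample throughout steps 1 and 2.

1. For each cached set $P\subseteq x$, query $P\cup(x\cap A)$. If one of these instances is negative, replace $x$ by it and go to step 3.
2. Pass once through $x\setminus A$, deleting each variable whose deletion leaves $x$ negative. Then check that $x\setminus\{v\}$ is positive for all $v\in x\setminus A$. If the check fails for $v$, the pass saw a positive superset of $x\setminus\{v\}$ that differs from it only outside $A$. In that case find a head and repeat step 2. When the check succeeds, cache $x\setminus A$.
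3. Find the first $i$ such that $s_i\not\subseteq x$ and $s_i\cap x$ is negative, and replace $s_i$ by $s_i\cap x$. If there is none, append $x$ to the list. Give the new or changed entry the set $\{\bot\}$.

*The cache has at most $m$ entries.* When $P=x\setminus A$ is cached, associate with it a target clause $B\to h$ violated by $x$. The successful check implies $P\subseteq B\subseteq P\cup A$, and this remains true as $A$ grows.

Suppose a later counterexample $x_0$ is reduced in step 2 to an instance $x_1$ that violates the same clause. Let $A_0$ be the set of known heads when $x_0$ arrives. Then
$$B\subseteq P\cup(x_0\cap A_0)\subseteq x_1\subseteq x_0 .$$
So $P\cup(x_0\cap A_0)$ violates the clause, and step 1 would have bypassed step 2. Hence distinct entries have distinct clauses.

*The list has at most $m$ entries.* A positive superset of $s_i$ contains the head of every target clause that $s_i$ violates. By the rule for positive counterexamples, $\Delta_i$ therefore either equals $\{\bot\}$ or contains all these heads. This gives the first invariant.

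**(I)** If $x\supseteq s_i$ satisfies the hypothesis, then $x$ violates no target clause whose body lies in $s_i$.

Suppose that in step 3, $x$ violates a clause $B\to h$ with $B\subseteq s_i$. Then $s_i\not\subseteq x$ by (I), and $s_i\cap x$ violates the clause. So step 3 changes an entry of index at most $i$. We use this observation to maintain the second invariant.

**(II)** If $i<u$ and $s_u$ violates the target clause $B\to h$, then $B\not\subseteq s_i$.

Appending $x$ preserves (II) by the observation. If $s_u$ is replaced by $s_u\cap x$, pairs in which $u$ is the smaller index remain valid. Suppose that $s_u\cap x$ violates $B\to h$, with $B\subseteq s_i$ and $i<u$. Then the old $s_u$ or $x$ violates that clause. The first possibility contradicts (II), and the second contradicts the choice of $u$.

By (II), distinct entries violate distinct clauses. So the list has at most $m$ entries and the hypothesis has at most $mk$ clauses.

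*Counting queries.* Outside $A^*$, each instance entering step 3 coincides with one of the at most $m$ cached sets. An entry of the list is an intersection of such instances. It can therefore shrink at most $m$ times outside $A^*$ and at most $m$ times inside $A^*$. It can also shrink at most $n$ times in all. Thus each entry takes at most $2k+1$ values, and there are $O(mk)$ negative counterexamples. Each costs $O(m)$ queries in steps 1 and 3.

Each value of an entry receives at most $k+1$ positive counterexamples, so there are $O(mk^2)$ of these. Each costs $O(1)$ queries apart from finding heads. Step 2 is executed at most $m+k$ times. These executions and all searches for heads cost $O(mn)$ queries together. The total is $O(mn+m^2k)$, and all other work takes polynomial time. ∎

**Corollary 9.** *There is an absolute constant $\gamma>0$ such that, for every fixed polynomial $H=H(m,n)\ge mn$, all sufficiently large $n$ and all $2\le m\le2^{n^\gamma}$,*
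$$Q(m,n,H)=\tilde\Theta\big(mn+m^2\min\{m,n\}\big).$$

*Proof.* The upper bound is Theorem 8.

Learning with membership and equivalence queries requires a number of queries at least proportional to the VC dimension [11]. Split the variables into two halves $V_1$ and $V_2$, and choose distinct sets $t_1,\dots,t_m\subseteq V_1$ of equal size. For any sets $B_i\subseteq V_2$, the clauses $t_i\cup B_i\to\bot$ accept the instance $t_i\cup(V_2\setminus\{v\})$, where $v\in V_2$, exactly when $v\in B_i$. These $m|V_2|$ instances are therefore shattered, and $Q=\Omega(mn)$.

We have $N=O(\log^{a+1}(mn))$, so $N\le n$ for a small enough $\gamma$. If $m\ge2^{16}N^2$, Theorem 6 gives the second term. Otherwise $m^2\min\{m,n\}\le2^{16}N^2\cdot mn$, and the first term suffices. ∎

## 5 Discussion

The exponent 2 has the same origin in the algorithm and in the lower bound. The algorithm compares examples in pairs. In the hard targets, a random body lies inside one word with probability $\theta$ and inside two with probability $O(\theta^2)$. The decoding clauses remove the intermediate instances that would allow a faster search.

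The lower bounds also hold if the learner may ask for the least model containing a given instance, as with the closure queries of [5]. For our targets, such a query is answered by closing the instance under the copies of $\Gamma$ and making one membership query.

We have not optimized the powers of the logarithm, and the exact order of the query complexity remains open. In particular, we do not know whether $o(m^2n)$ queries suffice when $m\ge n$. We also do not determine the complexity when $m$ is as large as $2^{\Omega(n)}$.
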